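# Robust PCA with Partial Subspace Knowledge: Denseness on log n Rows Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified-PCP, introduced by Zhan and Vaswani, separates a low-rank matrix $L$ from sparse outliers $S$ using a prior subspace $\mathrm{range}(G)$. Its correctness result asks each row of certain basis matrices to have squared norm $O(1/\log^2 n)$. We show that it is enough for every set of about $\log n$ rows to have spectral norm bounded away from one. This condition is deterministic, and no method can be stable to noise without it. It allows the prior subspace and the new subspace to have dimension proportional to $n$. The outliers may have arbitrary values on a random support of constant density $\rho$. We also relax the joint incoherence bound from $O(1/(\sqrt n\log n))$ to $O(1/(\sqrt{\rho n}+\log n))$ and give a converse. For very dense subspaces, $\rho$ can approach $1/2$. A corollary treats online robust PCA.

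## I. Introduction

Robust PCA asks for a low-rank matrix $L$ and a sparse matrix $S$, given $M=L+S$. Principal component pursuit (PCP) finds them by minimizing a weighted sum of the nuclear and $\ell_1$ norms [2], [3]. Part of the column space of $L$ is often known, for instance from earlier frames of a video. Zhan and Vaswani [1] proposed modified-PCP, which does not penalize the known directions, and proved that it is exact under three incoherence conditions.

To our knowledge, existing guarantees for a fixed $L$ and a constant fraction of outliers require the row norms of the singular bases to vanish as $n$ grows. This includes the results for PCP [2], [5], [6] and for modified-PCP. Guarantees for arbitrary supports [3], [4] allow an outlier fraction of order $1/\mathrm{rank}(L)$. Other forms of side information and compression are studied in [7], [8]. For matrix completion, which has no outliers, the last superfluous logarithm was removed recently [9], [10]. The remaining one cannot be removed under a hypothesis on row norms alone, so such results stop at rank $n/\log n$. For vectors, linear sparsity on random supports is obtained for subsampled unitary matrices in [11].

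*Contribution:* Theorem III.1 weakens all three conditions of [1]. The two bounds on row norms become a condition on sets of $O(\log n)$ rows, with no smallness requirement and no dependence on the aspect ratio. The third condition weakens as the outliers become rarer, at the best possible rate when $\rho n\ge\log^2n$. The outlier values may be chosen after their positions are revealed. Proposition III.2 gives the converses.

**Notation.** Matrices are real and $X^*$ is the transpose. We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms, and $\|X\|_1$, $\|X\|_\infty$ for the entrywise norms. A *basis matrix* has orthonormal columns. Put $n=\max(n_1,n_2)$ and $N=n_1n_2$. We identify $\mathbb R^{n_1\times n_2}$ with $\mathbb R^N$, with standard basis $(e_i)$. The projection onto a set $T$ of coordinates is $\mathcal P_T$. The notation $T\sim\mathrm{Ber}(p)$ means that $T$ contains each coordinate independently with probability $p$. The letters $C,C_1,\dots$ denote numerical constants.

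## II. Problem Definition and Modified-PCP

### A. Problem Definition

We observe $M=L+S\in\mathbb R^{n_1\times n_2}$, where $L\ne0$ is fixed and $S$ vanishes outside a random set $\Omega$. We are also given a fixed basis matrix $G$ with $r_G$ columns. The part of $L$ that $G$ misses has reduced SVD
$$L_{\rm new}:=(I-GG^*)L=U_{\rm new}\Sigma_{\rm new}V_{\rm new}^*$$
and rank $r_{\rm new}$.

### B. Modified-PCP

The program of [1] is
$$\min_{\tilde L,\tilde S,\tilde X}\ \|\tilde L\|_*+\lambda\|\tilde S\|_1\quad\text{subject to}\quad \tilde L+G\tilde X^*+\tilde S=M.\tag{1}$$
For empty $G$ it is PCP. We say that (1) *succeeds on* $\Omega$ if $(L_{\rm new},S,L^*G)$ is its unique solution for every $S$ that vanishes outside $\Omega$.

The main theorem of [1] assumes, with $\rho_r\le10^{-4}$ and $n_{(2)}=\min(n_1,n_2)$, that
$$\max_i\|[G\ U_{\rm new}]^*e_i\|^2\le\frac{\rho_rn_{(2)}}{n_1\log^2n},\quad \max_j\|V_{\rm new}^*e_j\|^2\le\frac{\rho_rn_{(2)}}{n_2\log^2n},\quad \|U_{\rm new}V_{\rm new}^*\|_\infty\le\frac{\sqrt{\rho_r}}{\sqrt n\log n}.\tag{2}$$
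It takes $\lambda=n^{-1/2}$, a uniformly random support of size at most $0.00624N$, and outlier signs fixed in advance. For large dimensions it gives exact recovery with probability at least $1-23n^{-10}$.

## III. Correctness Result

### A. Assumptions

For a basis matrix $Q$, let $\kappa_s(Q)$ be the largest spectral norm of a submatrix formed by at most $s$ rows. It is zero if $Q$ is empty. This is the denseness coefficient of [12]. There, $s$ is at least the number of outliers in a column. Here $s$ can be logarithmic even when that number is linear. Fix an integer $s\ge1$ and put
$$\theta=\bigl(1-\kappa_s([G\ U_{\rm new}])^2\bigr)\bigl(1-\kappa_s(V_{\rm new})^2\bigr),\qquad \kappa=\sqrt{1-\theta},\qquad \ell=\max\Bigl(1,\frac{\log n}{s}\Bigr).$$
Note that $\kappa\le\kappa_s([G\ U_{\rm new}])+\kappa_s(V_{\rm new})$.

We call the problem *$(\lambda,\beta)$-flat* if some $W_0$ with $[G\ U_{\rm new}]^*W_0=0$ and $W_0V_{\rm new}=0$ satisfies
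$$\|W_0\|\le\beta,\qquad\|U_{\rm new}V_{\rm new}^*+W_0\|_\infty\le\beta\lambda.\tag{3}$$
In particular, $\|U_{\rm new}V_{\rm new}^*\|_\infty\le\beta\lambda$ suffices.

### B. Main Result

**Theorem III.1.** *There is a numerical constant $C$ such that the following holds for $n\ge C$. Let $\lambda,\rho>0$, and let the problem be $(\lambda,\beta)$-flat with $0\le\beta<1$. Let $\Omega$ be uniform among sets of a given size $m\le\rho N$, or let $\Omega\sim\mathrm{Ber}(\rho)$. Assume one of the following.*

*(a) We have $\theta>0$ and*
$$\rho\le c,\qquad\lambda\le\frac{c}{\sqrt{\rho n}+\log n},\qquad\text{where } c=(\theta/2)^{C\ell/(\theta(1-\beta)^2)}.$$

*(b) We have $s\ge\log n$ and*
$$\rho\le\frac{1-\beta}2-C\kappa,\qquad\lambda\le\frac{1-\beta}{(8\sqrt\rho+1/4)\sqrt n}.$$

*Then (1) succeeds on $\Omega$ with probability at least $1-n^{-10}$.*

The proof is in Section V. The following converses are proved in Appendix A.

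**Proposition III.2.**

*(a) Suppose $(L_{\rm new},S,L^*G)$ solves (1) for some $S$ with $\rho N$ nonzero entries. Then $\lambda\le1/\sqrt{\rho n}$, and the problem is $(\lambda,1)$-flat.*

*(b) Suppose $\kappa_s(Q)^2\ge1-\varepsilon^2$ for $Q=[G\ U_{\rm new}]$ or $Q=V_{\rm new}$, and let $\Omega\sim\mathrm{Ber}(\rho)$. There is a matrix $L'$ with $\mathrm{rank}((I-GG^*)L')\le r_{\rm new}$ and $\|L'-L\|_F=1$ such that $\|\mathcal P_{\Omega^c}(L'-L)\|_F\le\varepsilon$ with probability at least $\rho^s$.*

*(c) For integers $1\le k\le s\le n_1/4$, there is a problem with $L_{\rm new}=0$ and $\theta\ge k/(16s)$ for which, whatever $\lambda$ is, (1) fails on $\Omega\sim\mathrm{Ber}(\rho)$ with probability at least $\rho^k$.*

### C. Discussion w.r.t. Earlier Results

Take $s=\lceil\log n\rceil$. Under (2), $\kappa^2=O(1/\log n)$ and the problem is $(n^{-1/2},\beta)$-flat with $\beta=0.01/\log n$. Since $8\sqrt{0.00624}+1/4<0.9$, part (b) contains the theorem of [1] for all sufficiently large $n$. With $\lambda=1/(7\sqrt n)$, it raises the outlier fraction under the same assumptions to $1/2-o(1)$.

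Gershgorin's theorem gives an easy test for denseness:
$$\kappa_s(Q)^2\le\max_i(QQ^*)_{ii}+s\max_{i\ne j}|(QQ^*)_{ij}|.$$
So squared row norms can be as large as $0.99$, provided that distinct rows have inner products at most $0.005/s$ in modulus. In contrast, summing the first condition of (2) over the rows gives $r_G+r_{\rm new}\le10^{-4}n_{(2)}/\log^2n$.

For explicit examples, let $n\equiv1\pmod 8$ be prime and let $\chi$ be a quartic character modulo $n$. Let $K$ be the real symmetric circulant matrix with eigenvalues $\mathrm{Re}\,\chi(j)\in\{0,\pm1\}$. Then $K^2$ is a projection of rank $(n-1)/2$. Gauss sums have modulus $\sqrt n$, so the entries of $K$ and the off-diagonal entries of $K^2$ are at most $n^{-1/2}$ in modulus.

- *A large prior and few columns.* Let $[G\ U_{\rm new}]$ span $\mathrm{range}(K^2)$, with $U_{\rm new}$ the normalized cosine of frequency one. Let $V_{\rm new}$ be the constant unit vector of length $n_2=2s$. Here $r_G=(n-3)/2$, while (2) does not permit even one direction.
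- *Linear rank.* Let $G$ be empty and $L=K$, so that $r_{\rm new}=(n-1)/2$.

In both cases $\theta\ge1/4-o(1)$ and the problem is $(2n^{-1/2},1/2)$-flat. For large $n$, part (a) therefore corrects a fraction of outliers that does not depend on $n$.

### D. Discussion of Optimality

By Proposition III.2(a), flatness is necessary apart from the margin $1-\beta$. For fixed $\theta,\beta,\ell$, the bound on $\lambda$ is also optimal up to a constant when $\rho\ge\log^2n/n$.

On the event in Proposition III.2(b), every estimator amplifies some noise by at least $1/(2\varepsilon)$, even if it knows $\Omega$. Stable recovery with probability $1-n^{-10}$ at a constant rate $\rho$ thus requires both denseness coefficients to stay away from one for $s<10\log n/\log(1/\rho)$. Theorem III.1(a) needs this for just one $s$ proportional to $\log n$. This converse concerns stability. A particular noiseless problem may be solvable without denseness.

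Proposition III.2(c), with $s=\lceil\log n\rceil$, shows that $c$ must be exponentially small in $1/\theta$. Finally, $1/2$ is a limit for every method. At $\rho=1/2$, the matrix equal to $L$ off $\Omega$ and to $2L$ on $\Omega$ has the same law when $L$ and $2L$ are exchanged.

## IV. Online Robust PCA

Suppose batches $M_j=L_j+S_j$, $1\le j\le J$, arrive in turn, each with $n_1$ rows. Start from a given $G_1$. Solve (1) on batch $j$ with prior $G_j$ to obtain $\hat L_j=M_j-\hat S_j$. Let $G_{j+1}$ be a basis matrix for $\mathrm{range}(G_j)+\mathrm{range}(\hat L_j)$.

**Corollary IV.1.** *Suppose each batch $j$ satisfies the assumptions of Theorem III.1 when the prior spans $G_1,L_1,\dots,L_{j-1}$. Then all batches are recovered exactly with probability at least $1-Jn_1^{-10}$.*

*Proof.* Up to the first failure, the procedure uses these deterministic prior subspaces. Apply a union bound. ∎

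The accumulated subspace may have dimension far above the batch length, which (2) rules out.

## V. Proof of Theorem III.1: Main Lemmas

We replace the golfing scheme of [1], [2] by a Brownian motion whose coordinates freeze when they become large. Freezing coordinates is an idea from the discrepancy walk of Lovett and Meka [18]. The use of an uncertainty principle to obtain bounded representations is due to Lyubarskii and Vershynin [19].

### A. Two Lemmas

**Lemma V.1.** *Let $\mathcal P$ be an orthogonal projection on $\mathbb R^N$ and put $f(T)=\|\mathcal P\mathcal P_T\mathcal P\|$. Suppose $f(T)\le\kappa^2=1-\theta$ whenever $|T|\le s$.*

*(a) If $\theta>0$ and $T\sim\mathrm{Ber}(p)$ with $p\le p_0:=(\theta/2)^{100\ell}$, then $\mathbb P(f(T)>1-\theta/8)\le4n^{-14}$.*

*(b) If $s\ge\log n$ and $\epsilon$ is uniform on $\{\pm1\}^N$, then $\mathbb P(\|\mathcal P\,\mathrm{diag}(\epsilon)\mathcal P\|>\eta)\le n^{-14}$, where $\eta:=2e^8\kappa$.*

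**Lemma V.2.** *Let $Z_i$ be finitely many fixed $n_1\times n_2$ matrices, and put*
$$\sigma_0^2=\max\Bigl(\Bigl\|\sum_i Z_iZ_i^*\Bigr\|,\Bigl\|\sum_i Z_i^*Z_i\Bigr\|\Bigr),\qquad v=\max_{\|x\|\le1}\Bigl\|\sum_i x_iZ_i\Bigr\|_F.$$
*For independent Bernoulli$(p)$ variables $\delta_i$ and every integer $k\ge1$,*
$$\mathbb E\Bigl\|\sum_i(\delta_i-p)Z_i\Bigr\|^{2k}\le2n\bigl(2\sqrt p\,\sigma_0+3\sqrt k\,v\bigr)^{2k}.$$

Both lemmas are proved in Appendix B. The first is related to the random paving theorem of Bourgain and Tzafriri [13], [14], which assumes entries at most $\log^{-1-\gamma}n$. Bounds like the second, with higher powers of the logarithm, appear in [15], [16]. The proofs use the standard Fock-space splitting into degree-raising and degree-lowering operators (cf. [17]). We claim no priority for these auxiliary estimates.

### B. Proof Architecture

1. Success on $\Omega$ follows from an inequality that does not involve the values of $S$ (Lemma V.3).
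2. That inequality holds with high probability if a random sign matrix is entrywise close to a matrix of small spectral norm in a certain subspace $\Pi^\perp$ (Lemma V.4).
3. The freezing walk produces such a matrix, provided that no element of $\Pi$ concentrates on the frozen set. We verify this by coupling with independent variables and applying Lemma V.1 (Lemma V.5).
4. Random thinning and Lemma V.2 reduce the spectral norm from order $\sqrt n$ to order $\sqrt{\rho n}+\log n$ (Lemma V.6).

### C. Basic Facts

Let $B$ be a standard Brownian motion in $\mathbb R^N$ on $[0,1]$, generating the $\sigma$-field $\mathcal F$. All integrands are bounded and predictable.

**Fact 1 (Gaussian completion; cf. [20]).** *Let $X=\int_0^1A\,dB$ with $\|A\|\le1$. There is a standard Gaussian vector $\zeta$ whose law given $\mathcal F$ is $\mathcal N(X,I-\Gamma)$, where $\Gamma=\int_0^1AA^*dt$.*

Indeed, set $\zeta=X+(I-\Gamma)^{1/2}\zeta'$ with an independent standard Gaussian $\zeta'$. The exponential martingale gives
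$$\mathbb Ee^{\langle x,\zeta\rangle}=e^{\|x\|^2/2}\,\mathbb Ee^{\langle x,X\rangle-x^*\Gamma x/2}=e^{\|x\|^2/2}.$$

**Fact 2.** *(i) If $X=\sum_i\int_0^1H_i\,dB_i$, with symmetric $d\times d$ matrices satisfying $\|\sum_iH_i^2\|\le\sigma^2$, then $\mathbb E\|X\|^{2k}\le d(2k\sigma^2)^k$.*

*(ii) If $X=\int_0^1A\,dB$ is a vector, $\|A\|\le\sigma$ and $\|A\|_F^2\le\sigma^2n$, then $\mathbb E\|X\|^{2k}\le(\sigma^2(n+2k))^k$.*

Both follow by induction on $k$ from Itô's formula. In (i), use $\mathrm{tr}(HX^jHX^{2k-2-j})\le\mathrm{tr}(H^2X^{2k-2})$ to get $\frac d{dt}\mathbb E\,\mathrm{tr}X^{2k}\le k(2k-1)\sigma^2\,\mathbb E\,\mathrm{tr}X^{2k-2}$. In (ii), $\frac d{dt}\mathbb E\|X\|^{2k}\le k\sigma^2(n+2k-2)\,\mathbb E\|X\|^{2k-2}$.

**Fact 3 (contraction [21, proof of Theorem 4.12]).** *For independent uniform signs $\epsilon_i$, a bounded set $\mathcal H\subset\mathbb R^N$ containing $0$, and a convex nondecreasing $\Psi$,*
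$$\mathbb E\Psi\Bigl(\sup_{x\in\mathcal H}\sum_i\epsilon_i|x_i|\Bigr)\le\mathbb E\Psi\Bigl(\sup_{x\in\mathcal H}\sum_i\epsilon_ix_i\Bigr).$$

We also use standard Gaussian estimates. For $g\sim\mathcal N(0,1)$, the probability $\mathbb P(|g|\ge u)$ is at most $e^{-u^2/2}$, and it is at least $e^{-u^2}$ when $u\ge2$. The spectral norm of an $n_1\times n_2$ standard Gaussian matrix has $L^{2k}$ norm $O(\sqrt n)$ for $k\le n$.

### D. Definitions

Let $P_1$ and $P_2$ project onto the ranges of $[G\ U_{\rm new}]$ and $V_{\rm new}$. Define
$$\mathcal P^\perp H=(I-P_1)H(I-P_2),\qquad\mathcal P=I-\mathcal P^\perp,$$
with ranges $\Pi^\perp$ and $\Pi$. Put
$$f(T)=\|\mathcal P\mathcal P_T\mathcal P\|=\max\{\|\mathcal P_TH\|_F^2:H\in\Pi,\ \|H\|_F=1\}.$$

A set $T$ of at most $s$ entries lies in a block with at most $s$ rows and $s$ columns. On that block, $\mathcal P^\perp$ compresses to a Kronecker product of principal submatrices of $I-P_1$ and $I-P_2$. Its smallest eigenvalue is therefore at least $\theta$. Hence $f(T)\le1-\theta$, and Lemma V.1 applies to $\mathcal P$. In particular $\|\mathcal Pe_i\|_F\le\kappa$. Also $\kappa\ge n^{-1/2}$, because $P_1\neq0$ has a diagonal entry at least $1/n_1$.

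### E. Dual Certificates

**Lemma V.3.** *Suppose (3) holds and, for all $H\ne0$,*
$$2\lambda\|\mathcal P_\Omega H\|_1<(1-\beta)\bigl(\lambda\|H\|_1+\|\mathcal P^\perp H\|_*\bigr).\tag{4}$$
*Then (1) succeeds on $\Omega$.*

*Proof.* Let $(\tilde L,S-H,\tilde X)$ be feasible. Choose $Z\in\Pi^\perp$ with $\|Z\|\le1$ and $\langle Z,H\rangle=\|\mathcal P^\perp H\|_*$. The matrix $\Lambda=U_{\rm new}V_{\rm new}^*+W_0+(1-\beta)Z$ satisfies $\|\Lambda\|\le1$ and $G^*\Lambda=0$. Thus
$$\|\tilde L\|_*\ge\langle\Lambda,L+H\rangle\ge\|L_{\rm new}\|_*-\beta\lambda\|H\|_1+(1-\beta)\|\mathcal P^\perp H\|_*.$$
Also $\|S-H\|_1\ge\|S\|_1+\|H\|_1-2\|\mathcal P_\Omega H\|_1$. By (4), the cost strictly increases if $H\ne0$.

If $H=0$, then $\tilde L=L_{\rm new}+GX$ for some $X$. Its nuclear norm is $\mathrm{tr}\,[(L_{\rm new}^*L_{\rm new}+X^*X)^{1/2}]$, which exceeds $\|L_{\rm new}\|_*$ unless $X=0$. ∎

Let $E$ have independent entries, equal to $1$ and to $-1$ with probability $\rho(1-\rho)$ each, and zero otherwise. For $a,b>0$ define
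$$\mathcal H=\{H:a\|H\|_1+b\|\mathcal P^\perp H\|_*\le1\},\qquad R=\max_{H\in\mathcal H}\langle E,H\rangle.$$

**Lemma V.4.** *Suppose (3) holds and*
$$\rho+\tfrac43a\le\tfrac12(1-\beta),\qquad\tfrac83\lambda b\le1-\beta.\tag{5}$$
*In either support model, (1) fails with probability at most $6\,\mathbb E(R-1)_+$.*

*Proof.* First let $\Omega\sim\mathrm{Ber}(\rho)$, with indicators $\omega_i$, and put
$$R'=\max_{H\in\mathcal H}\sum_i(\omega_i-\rho)|H_i|.$$
If $R'<4/3$, then (5) gives (4). For an independent copy $\omega'$, the difference $\omega-\omega'$ has the law of $E$. Apply Jensen's inequality, and then Fact 3 conditionally on $(|E_i|)$. This yields $\mathbb E(R'-1)_+\le\mathbb E(R-1)_+$. By Markov's inequality, the failure probability is at most $3\,\mathbb E(R-1)_+$.

Failure is an increasing event in $\Omega$, so its probability under the uniform model increases with the size. A binomial$(N,\rho)$ variable is at least $\lfloor\rho N\rfloor$ with probability at least $1/2$ [22]. The uniform model therefore costs at most a further factor of two. ∎

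### F. Construction of the Required Dual Certificate

Fix a level $h>0$ and a number $\phi\in(0,1)$. For a set $T$ with $f(T)\le\phi$, put
$$\mathcal R_T=I-\mathcal P\mathcal P_T\mathcal P,\qquad A_T=\mathcal P_{T^c}\mathcal R_T^{-1}\mathcal P.$$
The operator $\mathcal R_T$ commutes with $\mathcal P$, and $\mathcal P\mathcal P_{T^c}\mathcal P=\mathcal P\mathcal R_T$. It follows that $\mathcal PA_T=\mathcal P$, that $A_T^*A_T=\mathcal P\mathcal R_T^{-1}$, and that $(\mathcal P-A_T)^*(\mathcal P-A_T)=A_T^*A_T-\mathcal P$. So $\mathcal P-A_T$ has range in $\Pi^\perp$, and
$$\|A_T\|\le\frac1{\sqrt{1-\phi}},\qquad\|A_T^*e_i\|_F\le\frac\kappa{1-\phi},\qquad\|\mathcal P-A_T\|\le\sigma:=\sqrt{\frac\phi{1-\phi}}.\tag{6}$$

Start from $W=0$ and $T=\emptyset$, and run $dW=A_T\,dB$. Add $i$ to $T$ when $|W_i|$ reaches $h$. That coordinate then stays fixed. Stop at the time $\tau$ when $f(T)$ first exceeds $\phi$, or at $\tau=1$ if this never happens. The integrand changes at most $N$ times, so the process is well defined.

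From now on $W$ and $T$ denote the final values. Then $\|W\|_\infty\le h$, $|W_i|=h$ on $T$, and
$$\mathcal PB(1)=W+Y+D,\qquad Y=\int_0^1\tilde A\,dB\in\Pi^\perp,\qquad D=\mathcal P(B(1)-B(\tau)).\tag{7}$$
Here $\tilde A$ is the current value of $\mathcal P-A_T$ before $\tau$, and is zero afterwards. By the strong Markov property,
$$\mathbb E\|D\|_F\le n\,\mathbb P(f(T)>\phi).\tag{8}$$

Write $Y=\sum_iY^{(i)}$, where $Y^{(i)}=\int_0^1\tilde Ae_i\,dB_i$ is an $n_1\times n_2$ matrix. The next two lemmas are proved in Appendices C and D.

**Lemma V.5.** *(a) If $\theta>0$, $\phi=1-\theta/16$ and $h=8\sqrt{2\log(1/p_0)/\theta}$, then $\mathbb P(f(T)>\phi)\le8n^{-14}$.*

*(b) If $s\ge\log n$, $\phi\le1/2$ and $h=24\eta/\phi\le1$, then $\mathbb P(f(T)>\phi)\le n^{-14}/\eta$.*

**Lemma V.6.** *Let $\delta_i$ be independent Bernoulli$(\alpha)$ variables, independent of $B$. For $k=\lceil\log n\rceil$,*
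$$\Bigl(\mathbb E\Bigl\|\sum_i\delta_iY^{(i)}\Bigr\|^{2k}\Bigr)^{1/2k}\le C_1\sigma(\sqrt{\alpha n}+\log n).$$

*Proof of Theorem III.1.* Take $h$ and $\phi$ as in the corresponding part of Lemma V.5. Choose $u$ so that $q:=\mathbb P(|g|\ge u)$ lies in $[2\rho(1-\rho),1/2]$, and put $\alpha=2\rho(1-\rho)/q$. The remaining choices are made at the end.

With $\delta$ as in Lemma V.6, realize $E$ as
$$E_i=\delta_i\,\mathrm{sgn}(B_i(1))\,\mathbf 1\{|B_i(1)|\ge u\}.$$
A bar will denote conditional expectation given $E$. By symmetry, $\overline{B(1)}=\mu E$, where $\mu=\mathbb E[\,|g|\mid|g|\ge u]\ge\max(1,u)$. So (7) gives
$$E=\mathcal P^\perp E+(\bar W+\bar Y+\bar D)/\mu.\tag{9}$$

The integral $Y^{(i)}$ has mean zero given the paths $(B_j)_{j\ne i}$. This is because $B_i$ remains a Brownian motion when those paths are added to the filtration at time zero. For a fixed $\delta$ with $\delta_i=0$, the matrix $E$ is a function of those paths. Therefore
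$$\bar Y=\mathbb E\Bigl[\sum_i\delta_iY^{(i)}\Bigm|E\Bigr].$$

We now use the inequality $(x-b)_+\le b^{1-2k}x^{2k}$. Jensen's inequality and Lemma V.6 give
$$\mathbb E(\|\bar Y\|-b_1)_+\le b_1n^{-14},\qquad b_1:=e^7C_1\sigma(\sqrt{\alpha n}+\log n).$$
Next, $E$ has the law of $\sum_i(\omega_i-\rho)e_i-\sum_i(\omega_i'-\rho)e_i$. Apply Lemma V.2 with $\sigma_0=\sqrt{2n}$, $v=\sqrt2$ and $k=\lceil150\log n\rceil$. This gives
$$\mathbb E(\|E\|-b_2)_+\le b_2n^{-14},\qquad b_2:=1.06\bigl(2\sqrt{2\rho n}+3\sqrt{2k}\bigr)\le3\sqrt{\rho n}+C_2\sqrt{\log n}.$$

Set $a=h/\mu$ and $b=b_1+b_2$. By (9),
$$\langle E,H\rangle\le\frac{h+\|\bar D\|_F}{\mu}\|H\|_1+(\|E\|+\|\bar Y\|)\|\mathcal P^\perp H\|_*.$$
Consequently
$$\mathbb E(R-1)_+\le\mathbb E\|D\|_F/h+n^{-14}\le9n^{-12}.$$
The last step uses (8) and Lemma V.5, with $h\ge1$ in case (a) and $h\ge\eta\ge n^{-1/2}$ in case (b). If (5) holds, Lemma V.4 bounds the failure probability by $54n^{-12}\le n^{-10}$. It remains to arrange (5).

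*Case (a).* Take $u=8h/(1-\beta)$. Then $a\le(1-\beta)/8$ and
$$q\ge e^{-u^2}\ge(\theta/2)^{C_3\ell/(\theta(1-\beta)^2)},\qquad b\le C_4(\theta q)^{-1/2}(\sqrt{\rho n}+\log n).$$
For large $C$, the number $c$ is at most each of $q/2$, $(1-\beta)/4$ and $3(1-\beta)\sqrt{\theta q}/(8C_4)$. So $q$ is admissible and (5) holds.

*Case (b).* Take $q=1/2$. Fix a numerical $\phi\le1/2$ so small that $e^7C_1\sigma\le1/64$. For $n\ge C$ we then have $b\le(3\sqrt\rho+3/32)\sqrt n$, which gives the second inequality in (5). If $C\ge64e^8/\phi$, then $\frac43a\le\frac43h\le C\kappa\le\frac12$. This gives the first inequality in (5), and also $h\le1$. ∎

## VI. Conclusions

Given flatness, modified-PCP corrects a constant fraction of randomly placed outliers as soon as no vector in the relevant column and row spaces is nearly supported on $O(\log n)$ coordinates. The dimensions of these spaces need not be small. The constants are far from practical values and have not been optimized. We leave open the factor $\log(2/\theta)$ between the upper and lower bounds on $\log(1/c)$, and the optimal $\lambda$ when $\rho n<\log^2n$.

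## Appendix

### A. Proof of Proposition III.2

(a) Optimality provides a multiplier $\Lambda\in\partial\|L_{\rm new}\|_*\cap\lambda\,\partial\|S\|_1$ with $G^*\Lambda=0$. Then $W_0=\Lambda-U_{\rm new}V_{\rm new}^*$ lies in $\Pi^\perp$ and satisfies (3) with $\beta=1$. Moreover $\lambda^2\rho N\le\|\Lambda\|_F^2\le n_{(2)}=N/n$.

(b) There is a unit vector $x\in\mathrm{range}(Q)$ with norm at most $\varepsilon$ outside some set of at most $s$ coordinates. Take $L'=L+xe_1^*$ in the first case and $L'=L+e_1x^*$ in the second. The corresponding entries all lie in $\Omega$ with probability at least $\rho^s$.

(c) Let $x$ equal $1$ on $k$ coordinates, $k/(4s)$ on $3s$ others, and zero elsewhere. Take $G=x/\|x\|$ and $L=xe_1^*$. We have $\|x\|^2\le2k$, and any $s$ coordinates miss squared mass at least $k^2/(8s)$. So $\theta\ge k/(16s)$.

With probability $\rho^k$, the set $\Omega$ contains the $k$ unit entries of $L$. Let $S$ be the restriction of $L$ to them. Replacing $S$ by $S-L$, and absorbing the difference in $G\tilde X^*$, lowers the cost from $\lambda k$ to $3\lambda k/4$. ∎

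### B. Proofs of Lemmas V.1 and V.2

We may assume $0<p<1$. Let $\delta_i$ be independent Bernoulli$(p)$ variables. Expand vector-valued functions as $\psi=\sum_J\psi_J\chi_J$ in the orthonormal basis
$$\chi_J=\prod_{i\in J}\frac{\delta_i-p}{\sqrt{p(1-p)}}.$$
Norms and inner products of such functions are taken in $L^2$.

For symmetric $d\times d$ matrices $Z_i$, multiplication by $F=\sum_i(\delta_i-p)Z_i$ is the operator
$$\sqrt{p(1-p)}\,(\mathcal C+\mathcal C^*)+(1-2p)\mathcal D,\tag{10}$$
where
$$(\mathcal C\psi)_J=\sum_{i\in J}Z_i\psi_{J\setminus i},\qquad(\mathcal D\psi)_J=\sum_{i\in J}Z_i\psi_J.$$

Suppose $|\langle\psi,F\psi\rangle|\le\gamma\|\psi\|^2$ for all $\psi$ of degree at most $k$. For a constant vector $x$, the function $F^jx$ has degree at most $j$. So $F^kx$ is obtained by applying $k$ times the compression of (10) to degrees at most $k$, which has norm at most $\gamma$. Summing over an orthonormal basis of vectors $x$ gives
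$$\mathbb E\|F\|^{2k}\le\mathbb E\,\mathrm{tr}F^{2k}\le d\gamma^{2k}.\tag{11}$$

*Proof of Lemma V.1.* Take $Z_i=\mathcal Pe_ie_i^*\mathcal P$. Then $0\preceq\mathcal D\preceq I$, and $\mathcal D\preceq\kappa^2I$ on degrees at most $s$. By Cauchy–Schwarz,
$$|\langle\psi',\mathcal C\psi\rangle|=\Bigl|\sum_J\sum_{i\in J}(\mathcal P\psi'_J)_i(\mathcal P\psi_{J\setminus i})_i\Bigr|\le\langle\psi',\mathcal D\psi'\rangle^{1/2}\|\psi\|.\tag{12}$$
In particular $\|\mathcal C\|\le1$.

For (b), take $p=1/2$, so that $2F=\mathcal P\,\mathrm{diag}(\epsilon)\mathcal P$. By (10) and (12), inequality (11) holds with $k=s$ and $\gamma=\kappa$. Markov's inequality bounds the probability by $Ne^{-16s}\le n^{-14}$.

For (a), let $F_1=\mathcal P\mathcal P_T\mathcal P=p\mathcal P+F$. Since $0\preceq F_1\preceq I$, every $\psi$ of degree at most $s$ satisfies
$$\|F_1\psi\|^2\le\langle\psi,F_1\psi\rangle\le(\sqrt p+\kappa)^2\|\psi\|^2\le(1-\theta/4)^2\|\psi\|^2.$$

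Fix a constant unit vector $x$. Let $a_t(j)$ be the norm of the part of $F_1^tx$ of degree at least $j$. Multiplication by $F_1$ is a contraction, and its degree-raising part has norm at most $\sqrt p$. Hence $a_{t+1}(j)\le a_t(j)+\sqrt p\,a_t(j-1)$, and by induction $a_t(j)\le\binom tjp^{j/2}$. Splitting at degree $s$ gives $\|F_1^{t+1}x\|\le(1-\theta/4)\|F_1^tx\|+a_t(s)$. Therefore
$$\|F_1^kx\|\le(1-\theta/4)^k+\frac4\theta\binom ksp^{s/2}.$$

Take $k=\lceil64\theta^{-1}\log n\rceil$. Then $(1-\theta/8)^{-k}\le n^{10}$ and $\binom ks\le(65e\ell/\theta)^s$, so
$$\frac{\|F_1^kx\|}{(1-\theta/8)^k}\le n^{-8}+n^{10}\Bigl(\frac{260e\ell\sqrt p}{\theta^2}\Bigr)^s\le2n^{-8}.$$
In the last step, the bracket is at most $e^{-18\ell}$ because $p\le p_0$, and $\ell s\ge\log n$. Square, sum over a basis of at most $n^2$ vectors $x$, and apply Markov's inequality. ∎

*Proof of Lemma V.2.* Replace each $Z_i$ by its symmetric dilation $\begin{pmatrix}0&Z_i\\Z_i^*&0\end{pmatrix}$, keeping the original values of $\sigma_0$ and $v$. Then $d\le2n$, $\|\sum_iZ_i^2\|=\sigma_0^2$ and $\|\sum_ix_iZ_i\|_F^2\le2v^2\|x\|^2$. On degrees at most $k$ we have $\|\mathcal D\|\le\sqrt k\,v$.

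For vectors $x_i\in\mathbb R^d$, put $t_{abc}=\sum_i(Z_i)_{ab}(x_i)_c$. Then
$$\sum_{i\ne j}\langle Z_ix_j,Z_jx_i\rangle\le\sum_{i,j}\langle Z_ix_j,Z_jx_i\rangle=\sum_{a,b,c}t_{abc}t_{acb}\le\sum_{a,b,c}t_{abc}^2\le2v^2\sum_i\|x_i\|^2.$$
Apply this for each $J$, with $x_i=\psi_{J\cup i}$ for $i\notin J$ and $x_i=0$ otherwise. For $\psi$ of degree at most $k$, we get
$$\|\mathcal C\psi\|^2=\sum_J\sum_{i\notin J}\|Z_i\psi_J\|^2+\sum_J\sum_{\substack{i,j\notin J\\i\ne j}}\langle Z_i\psi_{J\cup j},Z_j\psi_{J\cup i}\rangle\le(\sigma_0^2+2kv^2)\|\psi\|^2.$$
By (10), inequality (11) holds with $\gamma=2\sqrt p\,\sigma_0+(\sqrt2+1)\sqrt k\,v$. ∎

### C. Proof of Lemma V.5

Choose $H\in\Pi$, as a function of $T$, with $\|H\|_F=1$ and $\sum_{i\in T}H_i^2=f(T)$.

**Proof of (a).** Put $u_0=\sqrt{2\log(1/p_0)}$. By (6), Fact 1 applies to $X=\sqrt\theta\,W/4$, and $|X_i|=2u_0$ on $T$. The set $T_0=\{i:|\zeta_i|\ge u_0\}$ is $\mathrm{Ber}(p)$ for some $p\le p_0$.

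Given $\mathcal F$, each $\zeta_i$ is Gaussian with mean $X_i$ and variance at most one. So for $i\in T$,
$$\mathbb P(i\notin T_0\mid\mathcal F)\le p_0\le\theta/32.$$
By Markov's inequality, $\sum_{i\in T\setminus T_0}H_i^2\le\theta/16$ with conditional probability at least $1/2$. When this happens and $f(T)>1-\theta/16$, we have $f(T_0)>1-\theta/8$. Lemma V.1(a) now gives $\mathbb P(f(T)>\phi)\le2\cdot4n^{-14}$.

**Proof of (b).** Let $v_i$ be the final quadratic variation of $W_i$. By (6), $v_i\le4\kappa^2\le\eta^2$ and $\|A_T\|\le2$. Itô's formula gives
$$X_i:=\frac{W_i^2-v_i}{4h}=\int_0^\tau\frac{W_i(t)}{2h}\,dW_i(t).$$
The integrand of $X$ with respect to $B$ thus has norm at most one, and $\Gamma_{ii}\le v_i/4\le1/2$.

Take $\zeta$ from Fact 1 and let $\epsilon=\mathrm{sgn}(\zeta)$, which is uniform on $\{\pm1\}^N$. With $\Phi$ the standard normal distribution function,
$$\mathbb E[\epsilon_i\mid\mathcal F]=2\Phi\bigl(X_i/\sqrt{1-\Gamma_{ii}}\bigr)-1.$$
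This is at least $-\eta$ for every $i$, because $X_i\ge-\eta^2/(4h)\ge-\eta/4$. For $i\in T$ we have $X_i\ge h/6$, so it is at least $2\Phi(h/6)-1\ge h/8$. On the event $f(T)>\phi$, therefore,
$$\mathbb E\Bigl[\sum_i\epsilon_iH_i^2\Bigm|\mathcal F\Bigr]\ge\frac{h\phi}8-\eta=2\eta.$$

Let $\mathcal E$ be the event $\|\mathcal P\,\mathrm{diag}(\epsilon)\mathcal P\|>\eta$. We always have $\sum_i\epsilon_iH_i^2\le\eta+\mathbf 1_{\mathcal E}$. Thus $\eta\,\mathbb P(f(T)>\phi)\le\mathbb P(\mathcal E)\le n^{-14}$ by Lemma V.1(b). ∎

### D. Proof of Lemma V.6

Write
$$\sum_i\delta_iY^{(i)}=\alpha Y+\sum_i(\delta_i-\alpha)Y^{(i)}.$$
By Fact 1, $Y/\sigma$ is a conditional expectation of a standard Gaussian matrix. So $\alpha\|Y\|$ has $L^{2k}$ norm $O(\sigma\sqrt{\alpha n})$.

To the second term, apply Lemma V.2 conditionally on $\mathcal F$, with $Z_i=Y^{(i)}$. Since $(2n)^{1/2k}\le e$, it suffices to show that $v$ and $\sigma_0$ have $L^{2k}$ norms $O(\sigma\sqrt k)$ and $O(\sigma\sqrt n)$.

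The number $v$ is the spectral norm of the $N\times N$ matrix $\sum_i\int_0^1\tilde Ae_ie_i^*\,dB_i$. The symmetric dilations $H_i$ of its integrands satisfy $\|\sum_iH_i^2\|\le\|\tilde A\|^2\le\sigma^2$. Fact 2(i) gives $\mathbb Ev^{2k}\le2N(2k\sigma^2)^k$, as required.

For $\sigma_0$, fix a unit vector $x\in\mathbb R^{n_1}$ and stack the vectors $(Y^{(i)})^*x$ into one vector $X_x$. It is a Brownian integral whose integrand has orthogonal columns, of norms $\|(\tilde Ae_i)^*x\|\le\sigma$. Here $\tilde Ae_i$ is viewed as an $n_1\times n_2$ matrix. With $e_j'$ the standard basis of $\mathbb R^{n_2}$, the squared Frobenius norm of the integrand is
$$\sum_i\sum_{j=1}^{n_2}\langle\tilde Ae_i,x(e_j')^*\rangle^2=\sum_{j=1}^{n_2}\|\tilde A^*(x(e_j')^*)\|_F^2\le\sigma^2n.$$
Fact 2(ii) gives $\mathbb E\|X_x\|^{2n}\le(3\sigma^2n)^n$.

The map $x\mapsto X_x$ is linear, and its squared norm is $\|\sum_iY^{(i)}(Y^{(i)})^*\|$. A $1/2$-net of the unit sphere with at most $5^n$ points yields
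$$\mathbb E\Bigl\|\sum_iY^{(i)}(Y^{(i)})^*\Bigr\|^n\le(60\sigma^2n)^n.$$
The same argument applies to the transposes. Since $k\le n$, this is the required bound on $\sigma_0$. ∎
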